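# Logarithmic Pulse Cost of Secure Round-Based Synchronization of Heterogeneous Pulse-Coupled Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how rarely heterogeneous pulse-coupled oscillators (PCOs) can fire and still synchronize when each has up to $f\ge1$ misbehaving in-neighbors. We study deterministic round-based protocols, in which every normal oscillator fires once per round at an instant fixed by earlier rounds. Attacks are stealthy, timing is exact, and pulses are not delayed. Suppose that the initial phases span less than half a cycle and the initial frequency spread is small enough. On every $(2f+1)$-robust network of known size $N$, we synchronize phases and frequencies with $O(N\log T)$ anonymous pulses per oscillator up to time $T$. For fixed $f$ and any positive frequency spread, this order cannot be improved on an explicit family of such networks. For the complete network with $N\ge3f+1$ and attackers that can address receivers separately, we also find the leading constant: the least cost is $\log T/\log(\lceil N/f\rceil-2)+O(\log\log T)$. The lower bounds remain valid when pulses carry unauthenticated packets.

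## I. Introduction

Pulse coupling was introduced as a model of biological rhythms [1], and engineers use it because pulses are cheap to send. Identical pulses are also easy to forge. Attack-resilient rules for oscillators with a common frequency are given in [2]–[4], and a randomized scheme for anonymous pulses is given in [5].

Yan and Ishii [6] treat oscillators with different frequencies. On $(2f+1)$-robust networks and under a condition on the initial states, their two protocols either detect an attack or synchronize both phases and frequencies. One sends a pulse and a packet in every cycle, and the other sends two pulses. They compare the communication burden of the two, but both burdens grow linearly with time.

Once the frequencies nearly agree, the oscillators can stay silent for a long time. This raises a question: *how many pulses does secure synchronization require, and can the pulses ever stop?*

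Lengthening the interval between exchanges as frequency estimates improve is standard in network timekeeping [7]. The closest fault-tolerant result we know is that of Khanchandani and Lenzen [8]. They correct clock rates in a complete network with identified senders, delays and drift, and obtain longer but still bounded intervals. We know of no earlier bound on the least number of pulses in the setting of [6].

Three features of that setting act together.

1) *Heterogeneity.* Oscillators with identical frequencies do not drift apart, so their exchanges can be arbitrarily sparse.

2) *Misbehavior.* In a complete network without attackers, everyone observes the same instants. One round fixes a common reference and a second reveals all periods.

3) *Anonymity.* With packets and identified senders, a complete network with $N\ge3f+1$ reaches exact agreement in $f+1$ rounds [9]. Without identifiers, deterministic exact agreement is impossible [10].

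Our contributions concern deterministic round-based protocols with exact timing under stealthy attacks.

1) We design a protocol with one content-free pulse per round and geometrically growing silences. Under an explicit initial condition, it uses $O(N\log T)$ pulses per oscillator on any $(2f+1)$-robust network of known size. Frequencies never leave the range of the initial normal frequencies.

2) We construct $(2f+1)$-robust networks on which every such protocol needs $\Omega((N/f)\log T)$ pulses. The attackers broadcast, as in [6].

3) For complete networks and directional attackers, we match the two bounds up to an additive $O(\log\log T)$. Asymptotically, one more pulse per oscillator multiplies the time horizon by $\lceil N/f\rceil-2$.

We use known agreement rules [11], [12] as components. The new part of the design turns their contraction of phases into an equal asymptotic growth of the silences, without transmitting frequencies. The lower bounds use indistinguishability chains in the tradition of Fekete [13], [14]; see also [15]. The new part is a chain for anonymous senders whose growth exactly matches the contraction of [11].

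Sections II and III give preliminaries and the problem. Section IV presents the protocol and Section V the lower bounds. Section VI evaluates the bounds, and Section VII concludes.

## II. Preliminaries: Network Robustness

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $N\ge2$ nodes. Node $i$ has in-neighbor set $\mathcal N_i^+$ and in-degree $d_i$. Throughout, $f\ge1$ is an integer.

**Definition 1** ([16]). The digraph is *$r$-robust* if, of any two disjoint nonempty sets of nodes, at least one contains a node with $r$ or more in-neighbors outside that set.

A set $\mathcal F\subsetneq\mathcal V$ is *$f$-local* if each node of $\mathcal R=\mathcal V\setminus\mathcal F$ has at most $f$ in-neighbors in $\mathcal F$. For $A\subseteq\mathcal R$, put $A^0=A$ and
$$A^{r+1}=A^r\cup\{i\in\mathcal R:\ |\mathcal N_i^+\cap A^r|\ge f+1\}.$$
We say that $A$ *spreads* if $A^{N-1}=\mathcal R$. The next lemma is a form of the propagation property in [17].

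**Lemma 1.** If $\mathcal G$ is $(2f+1)$-robust, then $d_i\ge2f+1$ for all $i$. If also $\mathcal F$ is $f$-local, then for every $A\subseteq\mathcal R$, either $A$ or $\mathcal R\setminus A$ spreads.

*Proof.* For the first claim, apply Definition 1 to $\{i\}$ and its complement.

For the second, note that $A^r$ is constant for $r\ge N-1$. If neither set spreads, then $\mathcal R\setminus A^{N-1}$ and $\mathcal R\setminus(\mathcal R\setminus A)^{N-1}$ are nonempty and disjoint. A node of either set has, outside that set, at most $f$ in-neighbors in $\mathcal R$ and at most $f$ in $\mathcal F$. This contradicts robustness. ∎

## III. Problem Formulation

The nodes in $\mathcal R$ are normal oscillators, and those in an unknown $f$-local set $\mathcal F$ misbehave. A normal oscillator has a frequency $\omega_i(t)$ and an unwrapped phase $\theta_i(t)$, whose fractional part is the usual phase. For given $\Delta_0\ge0$ and $\delta>0$, the admissible initial states are
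$$\theta_i(0)\in[0,\Delta_0],\qquad \omega_i(0)\in[1,1+\delta].\tag{1}$$
Pulses arrive instantly and reveal nothing about their senders. Simultaneous pulses are counted with multiplicity.

**Definition 2** (Round-based protocol). Each normal oscillator $i$ runs rounds $k=1,2,\dots$, and may stop for good after any round.

1. In round $k$ it listens during a bounded interval $W_i(k)$ and emits one pulse inside it. Its windows are disjoint and successive. Its *record* of the round is the multiset of arrival times in $W_i(k)$.
2. The window and firing instant are determined by its initial state and earlier records.
3. At the end of a window it may change $\omega_i$ and shift $\theta_i$ by at most $1$, as a function of its initial state and records. Otherwise $\omega_i$ is constant and $\dot\theta_i=\omega_i$.
4. The protocol keeps the rounds *aligned*: under every attack considered, the round-$k$ pulse of each normal in-neighbor of $i$ falls in $W_i(k)$.

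The rounds may be placed adaptively, and memory is unlimited. Algorithm 1 of [6] has this form, apart from its packets, with one round in every cycle.

### A. Attack model

**Assumption 1** (Stealthy attack). Each window of a normal oscillator $i$ contains at most $|\mathcal F\cap\mathcal N_i^+|$ pulses from misbehaving nodes.

When all normal in-neighbors fire, this says that $i$ counts at most $d_i$ pulses, which is the test used in [6]. A *broadcast* attacker's pulses reach all its out-neighbors. A *directional* attacker chooses the receivers of each pulse, as in [5], [8]. Our protocol tolerates both kinds.

An *execution* is a run from a state satisfying (1) under a stealthy $f$-local attack of the kind being considered.

### B. Resilient synchronization and its cost

Let $\Delta(t)=\max_{i\in\mathcal R}\theta_i(t)-\min_{i\in\mathcal R}\theta_i(t)$. The following goal is that of [6], stated for unwrapped phases.

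**Definition 3.** A protocol achieves *resilient synchronization* if every execution satisfies two conditions.

1. *Safety:* at all times $\Delta(t)<1/2$, and each normal frequency lies between the least and greatest initial normal frequencies.
2. *Synchronization:* $\Delta(t)\to0$ and $\max_{i,j\in\mathcal R}|\omega_i(t)-\omega_j(t)|\to0$.

**Definition 4.** The *pulse cost* $K(T)$ is the supremum, over executions and normal oscillators, of the number of windows that meet $[0,T]$. We write $\Delta^*(T)$ for the supremum of $\Delta(T)$ over executions.

Thus $K(T)$ is within one of the worst-case number of pulses that an oscillator emits by time $T$.

## IV. Resilient Synchronization with Sparse Pulses

### A. Design of the resilient algorithm

For each cycle $n\ge1$, oscillator $i$ holds a period $p_i(n)$ and the instant $x_i(n)$ at which its phase will reach $n$. Initially,
$$p_i(1)=1/\omega_i(0),\qquad x_i(1)=(1-\theta_i(0))\,p_i(1).$$
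Put $\tau_i(0)=0$ and $\tau_i(n)=x_i(n)+p_i(n)/2$. Cycle $n$ is the interval $(\tau_i(n-1),\tau_i(n)]$, on which
$$\theta_i(t)=n+\frac{t-x_i(n)}{p_i(n)},\qquad \omega_i(t)=\frac1{p_i(n)}.\tag{2}$$
The next pair is computed at $\tau_i(n)$, so updates occur at phase $0.5$, as in [6].

An *active* cycle is a round: the oscillator listens throughout it and fires at $x_i(n)$. In a *silent* cycle it does neither, keeps its period, and sets $x_i(n+1)=x_i(n)+p_i(n)$.

Let $I(n)$ and $P(n)$ be the smallest intervals containing the normal values of $x_i(n)$ and $p_i(n)$. Denote their lengths by $S(n)$ and $\sigma(n)$. The algorithm has two components.

**Definition 5** (Session). Let $q\ge1$ and $\lambda\ge2$ be integers. A *$(q,\lambda)$-session* is a rule for $q$ consecutive active cycles $n,\dots,n+q-1$ with fixed periods. Whenever these rounds are aligned and the attack is stealthy, it must ensure
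$$I(n+r)\subseteq I(n)+rP(n),\qquad 0\le r\le q,\tag{3}$$
$$S(n+q)\le S(n)/\lambda+q\sigma(n).\tag{4}$$
We say that the session *ends at* $n+q$.

The second component, *calibration* $\mathrm{Cal}(a,\varepsilon)$, is applied when a session ends at some $n>a$. Oscillator $i$ takes as $p_i(n)$ the point nearest to its current period in the interval
$$J_i=\left[\frac{x_i(n)-x_i(a)-2\varepsilon p_i(1)}{n-a},\ \frac{x_i(n)-x_i(a)+2\varepsilon p_i(1)}{n-a}\right].\tag{5}$$
Calibration uses only the oscillator's own trajectory since the *anchor* cycle $a$. It never has to decide which received pulses have the same sender.

Let $v_1$ be the least power of two with $v_1\ge280\lambda$. For $e\ge1$, define
$$v_{e+1}=v_e^2,\qquad \mu_e=2\log_2v_e,\qquad \varepsilon_e=2^{-\mu_e}=v_e^{-2}.$$
Set $u_1=0$ and $u_e=v_{e-1}-\mu_e$ for $e\ge2$. Since $v_1\ge1024$, we have $0\le u_e\le v_e$.

> **Algorithm 1.** For epochs $e=1,2,\dots$, each normal oscillator does the following.
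>
> 1. *Refinement.* For $r=1,\dots,\mu_e-1$:
>    - let $a$ be the current cycle;
>    - run 32 consecutive sessions and apply $\mathrm{Cal}(a,2^{-r})$;
>    - run three more sessions.
> 2. *Stretching.* Let $a$ be the current cycle. For $s=u_e,\dots,v_e$:
>    - stay silent until cycle $a+q\lambda^s-q$ begins;
>    - run one session, which ends at $a+q\lambda^s$;
>    - apply $\mathrm{Cal}(a,\varepsilon_e)$.

Stretching enlarges the baseline by the full factor $\lambda$ that a session gains, so the error of the anchor accumulates. Refinement supplies a better anchor, and it is needed only rarely.

Calibration and the sessions below commute with increasing affine changes of the time axis. Each oscillator can therefore run them on its own clock.

### B. Performance analysis

We first exhibit sessions. The first is the averaging rule of Dolev et al. [11], applied to firing instants.

**Lemma 2.** The complete network with $N\ge3f+1$ has a $(1,c)$-session, where
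$$c=\lceil N/f\rceil-2\ge2.\tag{6}$$

*Proof.* Oscillator $i$ adds $x_i(n)$ to its record and pads the list to length $N$ with further copies of $x_i(n)$. It sorts the list as $y_1\le\dots\le y_N$ and sets
$$x_i(n+1)=p_i(n)+\frac1c\sum_{r=1}^c y_{rf+1}.$$
The list consists of the normal instants $z_1\le z_2\le\cdots$ and at most $f$ other numbers. Since $cf+1\le N-f$, we have
$$z_{(r-1)f+1}\le y_{rf+1}\le z_{rf+1}.$$
Hence all the averages lie in a common subinterval of $I(n)$ of length $(z_{cf+1}-z_1)/c\le S(n)/c$. Adding the periods gives (3) and (4). ∎

The second session is a trimmed version of the amortized midpoint rule [12].

**Lemma 3.** Every $(2f+1)$-robust network has a $(2(N-1),2)$-session that uses only $N$ and $f$.

*Proof.* Write $D=N-1$, $q=2D$ and $p_i=p_i(n)$. Put $\alpha_i(0)=x_i(n)$ and $\beta_i(0)=x_i(n)+Dp_i$. For $0\le r<D$, oscillator $i$ fires at $\alpha_i(r)$ in cycle $n+r$ and at $\beta_i(r)$ in cycle $n+D+r$. From the respective records it computes
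$$\alpha_i(r+1)=p_i+\min\{\alpha_i(r),\ \text{the }(f+1)\text{-th earliest arrival}\},$$
$$\beta_i(r+1)=p_i+\max\{\beta_i(r),\ \text{the }(f+1)\text{-th latest arrival}\}.$$
These arrivals exist by Lemma 1. Finally, it sets
$$x_i(n+q)=\tfrac12\big(\alpha_i(D)+Dp_i+\beta_i(D)\big).$$

The $(f+1)$-th earliest arrival is no earlier than some normal pulse, and the $(f+1)$-th latest is no later than some normal pulse. By induction, $\alpha_i(r)\in I(n)+rP(n)$ and $\beta_i(r)\in I(n)+(D+r)P(n)$. This gives (3).

Write $I(n)=[x^-,x^+]$ and $P(n)=[p^-,p^+]$. Let $\xi$ be the least normal instant for which $A=\{i\in\mathcal R:x_i(n)\le\xi\}$ spreads. The set $\{i\in\mathcal R:x_i(n)<\xi\}$ does not spread, so $B=\{i\in\mathcal R:x_i(n)\ge\xi\}$ spreads by Lemma 1. Induction on $r$ gives
$$\alpha_i(r)\le\xi+rp^+\quad(i\in A^r),\qquad \beta_i(r)\ge\xi+(D+r)p^-\quad(i\in B^r).$$
At $r=D$, both bounds hold for every normal $i$. Therefore
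$$\frac{x^-+\xi}2+qp^-\le x_i(n+q)\le\frac{\xi+x^+}2+qp^+,$$
which proves (4). ∎

For the rest of this section, fix a $(q,\lambda)$-session and assume
$$\Delta_0+3(q+1)\delta<1/2.\tag{7}$$
Then $\delta<1/12$. By (1),
$$I(1)\subset(0,1],\qquad S(1)\le\Delta_0+\delta,\qquad P(1)\subseteq[1-\delta,1].$$

Lemmas 4 and 5 concern the recursion in which each record consists of the normal in-neighbors' pulses of the same cycle and an admissible number of arbitrary values. The proof of Theorem 1 shows that the actual records have this form.

**Lemma 4.** Let $\mathrm{Cal}(a,\varepsilon)$ be applied at $n$ in Algorithm 1. Suppose that $S(a)\le\varepsilon$ and that all normal periods in cycles $a,\dots,n-1$ lie in $P(a)$. Then
$$P(n)\subseteq P(a),\qquad \sigma(n)\le\frac{S(n)+5\varepsilon}{n-a}.\tag{8}$$

*Proof.* Put $\ell=n-a$. Only silent cycles and whole sessions occur between $a$ and $n$, so (3) gives $I(n)\subseteq I(a)+\ell P(a)$. The center of $J_i$ is therefore within $\varepsilon/\ell$ of $P(a)$.

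The radius of $J_i$ lies in $[\varepsilon/\ell,2\varepsilon/\ell]$, so $J_i$ meets $P(a)$. Projecting a point of $P(a)$ onto an interval that meets $P(a)$ gives a point of $P(a)$. This proves the inclusion.

Any two centers differ by at most $(S(n)+\varepsilon)/\ell$, and the two radii add at most $4\varepsilon/\ell$. ∎

Define the *width* of a silent cycle $n$ to be $S(n)$. For every cycle of a session starting at $n$, define it to be $S(n)+q\sigma(n)$. Put $H_e=70/v_e$, so that $\lambda H_e\le1/4$, and let
$$B_1=\max\{\Delta_0+3q\delta,\ 1/4\},\qquad B_e=\lambda H_{e-1}\quad(e\ge2).$$

**Lemma 5.** Every cycle of epoch $e$ has width at most $B_e$. All periods computed in the epoch lie in the interval $P$ with which it starts. At its end,
$$S\le H_e,\qquad q\sigma\le H_e\lambda^{-v_e}.\tag{9}$$

*Proof.* We use induction on $e$.

*Refinement.* We claim that pass $r$ starts with $S\le\varepsilon$ and $q\sigma\le\varepsilon/2$, where $\varepsilon=2^{-r}$. For $r=1$, this follows from (7) if $e=1$, and from (9) for the preceding epoch otherwise.

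By (4), the bound $S\le\varepsilon$ holds after each of the 32 sessions. Lemma 4 then gives $q\sigma\le3\varepsilon/16\le\varepsilon/4$. After three more sessions,
$$S\le\frac\varepsilon8+\frac74\cdot\frac{3\varepsilon}{16}<\frac\varepsilon2.$$
This proves the claim. Lemma 4 also shows that $P$ never grows during refinement.

Let $\bar S,\bar\sigma$ be the values at the start of the epoch. By (4), every refinement session starts with $S\le\max\{\bar S,2q\bar\sigma\}$. Its width exceeds this bound by at most $q\bar\sigma$. The width is thus at most $\Delta_0+3q\delta$ for $e=1$, and at most $\frac32H_{e-1}\le B_e$ for $e\ge2$.

At the anchor $a$ of the stretching step, we obtain
$$S(a)\le\varepsilon_e,\qquad q\lambda^{u_e}\sigma(a)\le\varepsilon_e.\tag{10}$$
For $e=1$, the second inequality follows from the last pass, since $u_1=0$. For $e\ge2$, (9) bounds its left side by $H_{e-1}\lambda^{-\mu_e}\le\varepsilon_e$.

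*Stretching.* Put $n_s=a+q\lambda^s$ and $\eta_s=S(n_s)+5\varepsilon_e$. By (3) and (10), the widths from $a$ up to $n_{u_e}-1$ are at most $2\varepsilon_e$, and $\eta_{u_e}\le7\varepsilon_e$. Applying Lemma 4 successively gives
$$P(n_s)\subseteq P(a),\qquad \sigma(n_s)\le\frac{\eta_s}{q\lambda^s}.\tag{11}$$
The widths of cycles $n_s,\dots,n_{s+1}-1$ are therefore at most
$$S(n_s)+(n_{s+1}-n_s)\sigma(n_s)\le\lambda\eta_s.$$
Applying (4) to the session ending at $n_{s+1}$ yields
$$\eta_{s+1}\le(1+\lambda^{-s})\eta_s+5\varepsilon_e.$$
Since $\prod_{s\ge0}(1+2^{-s})<5$, it follows that
$$\eta_s\le5\big(7+5(s-u_e)\big)\varepsilon_e\le35(v_e+1)v_e^{-2}\le H_e.$$
All widths in this step are thus at most $\lambda H_e\le B_e$. Taking $s=v_e$ in this bound and in (11) proves (9). ∎

**Theorem 1.** Suppose that the network has a $(q,\lambda)$-session and that (7) holds. Under stealthy $f$-local attacks, broadcast or directional, Algorithm 1 is a round-based protocol that achieves resilient synchronization. There is an absolute constant $C$ such that
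$$K(T)\le q\big(\log_\lambda T+C\log\lambda+C\log\log T\big),\qquad T\ge16.\tag{12}$$
Moreover, $\Delta^*(T)=O(1/\sqrt{\log T})$ for fixed $q$ and $\lambda$.

*Proof.* Let cycle $n$ belong to epoch $e$, and let $[\bar p-\rho,\bar p]$ contain the interval $P$ at the start of that epoch. By (3) or the rule for silent cycles, there is an interval $J$ of length at most $B_e$ with $I(n)\subseteq J$ and $I(n+1)\subseteq J+[\bar p-\rho,\bar p]$. Hence, for all normal $i,j$,
$$|x_j(n)-x_i(n)|\le B_e,\qquad |x_j(n+1)-x_i(n)-\bar p|\le B_e+\rho.\tag{13}$$
We may always take $(\bar p,\rho)=(1,\delta)$. Condition (7) gives $B_e+3\delta<1/2$.

*Alignment.* With this choice,
$$x_j(n)<x_i(n)+\frac{1-\delta}2\le\tau_i(n)\le x_i(n)+\frac12<x_j(n+1).\tag{14}$$
Also $x_j(1)>0$. Thus the normal pulses arriving during an active cycle of $i$ are exactly those of the same cycle. By causality, the actual execution coincides with the recursion analyzed above.

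*Safety.* Lemma 5 keeps all periods in $P(1)$, which is the frequency requirement. By (14), at any time two normal oscillators are in the same cycle or in consecutive cycles.

Within cycle $n$ we have $|\theta_i-n|\le1$. This is clear for $n=1$. For later cycles it follows from
$$x_i(n+1)-\tau_i(n)\le\tfrac12+B_e+\tfrac32\delta<1-\delta.$$
Consequently, (2) gives
$$\big|\bar p\,\theta_i(t)-t-\big(\bar pn-x_i(n)\big)\big|\le\rho,$$
and the same holds in cycle $n+1$ with $n+1$ in place of $n$. Combining this with (13), where $n$ is the earlier of the two oscillators' cycles, we obtain
$$|\theta_i(t)-\theta_j(t)|\le\frac{B_e+3\rho}{\bar p}.\tag{15}$$
For $(\bar p,\rho)=(1,\delta)$, this is less than $1/2$. The same comparison with $i=j$ at $\tau_i(n)$ bounds each phase jump by $1/2$.

*Synchronization.* For $e\ge2$, take $[\bar p-\rho,\bar p]$ equal to $P$ at the start of the epoch. Then $\rho\le H_{e-1}$ and $\bar p\ge1/2$. By (15), both the phase spread and the frequency spread are $O(\lambda/v_{e-1})$, which tends to zero.

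By (3), $x_i(n)\le n$. Epoch $e$ therefore ends by time $O(q\lambda^{v_e})$. Since $v_e=v_{e-1}^2$, the stated rate follows.

*Cost.* By (3), $x_i(n)\ge(n-1)(1-\delta)$. Only cycles up to $n^*=\lfloor2T\rfloor+2$ can therefore meet $[0,T]$. Let $n^*$ lie in epoch $e$.

The stretching steps of earlier epochs contain
$$\sum_{l<e}(v_l-u_l+1)=u_e+\sum_{l=2}^e(\mu_l+1)$$
sessions. A stretching session with exponent $s$ starts at a cycle numbered at least $\lambda^s$. Hence $u_e\le v_{e-1}\le\log_\lambda n^*$ if $e\ge2$. In all cases, at most $\log_\lambda n^*-u_e+1$ stretching sessions of epoch $e$ have begun.

Refinement contributes at most $35\sum_{l\le e}\mu_l$ sessions. As $\mu_{l+1}=2\mu_l$, the total is at most
$$\log_\lambda n^*+1+74\mu_e.$$
Finally, $\mu_1\le2\log_2(560\lambda)$, and $\mu_e=4\log_2v_{e-1}\le4\log_2\log_2n^*$ for $e\ge2$. Each session has $q$ rounds, which proves (12). ∎

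**Remark 1.** The counter test of [6] can be added unchanged. If an attack violates Assumption 1, consider the first violating window to close. All earlier updates are those of a stealthy execution, so this window contains every normal in-neighbor's pulse and more than $d_i$ pulses in total. The network thus either synchronizes or detects the attack.

## V. Lower Bounds on the Pulse Cost

Suppose that two executions differ only in the state of one group of oscillators. In each execution, the attackers can forge what that group emits in the other. The remaining oscillators hear both versions and cannot tell which is real. The following structure lets the attackers repeat this indefinitely.

**Definition 6.** Let $g\ge3$ and $L\ge1$. A *$(g,L)$-partition* consists of an $f$-local set $\mathcal F$ and a partition of $\mathcal R$ into nonempty groups $G_1,\dots,G_g$ with these properties.

1. There are entry sets $E_h\subseteq G_h$ and, for $h'\ne h$, sets $O_{h'h}\subseteq G_{h'}$ of size at most $f$. The edges from $G_{h'}$ to $G_h$ are exactly all pairs from $O_{h'h}$ to $E_h$.
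2. Every directed path from $E_h$ to a set $O_{hh'}$ has at least $L-1$ edges.
3. Each node of $E_h$ has $f$ misbehaving in-neighbors. Separately for each $h$, the attackers can deliver up to $f$ chosen pulses per round to all of $E_h$ and to no other normal node.

**Lemma 6.** Suppose that the network has a $(g,L)$-partition. Consider a round-based protocol that keeps normal frequencies in their initial range. For every integer $b\ge1$ with $K(T)\le bL$,
$$\Delta^*(T)\ge\frac{\delta T-2K(T)}{(g-1)^b}.\tag{16}$$

*Proof.* Fix $\mathcal F$ as in the partition, and set all initial phases to zero. The attackers will deliver pulses only to entry sets. Divide the rounds into blocks of $L$. The *history* of a group consists of its members' initial states and records. Any finite stealthy run extends to an execution, since the attackers may stop firing.

*Step 1: outputs in one block.* We claim that the pulses of $O_{hh'}$ during a block depend only on the history of $G_h$ before the block.

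More generally, this holds for the $r$-th round of the block at any node of $G_h$ whose distance from $E_h$ is at least $r-1$. For $r=1$, this is Definition 2. For $r\ge2$, such a node hears only nodes of $G_h$ at distance at least $r-2$. Their pulses in the first $r-1$ rounds are determined by induction. Property 2 now gives the claim.

It follows that, during a block, a group is unaffected by what the attackers deliver to other groups in that block.

*Step 2: imitation.* Call two runs $X,X'$ with the same number of blocks *$\pi$-adjacent* if every group other than $G_\pi$ has the same history in both. Let $h\ne\pi$. We say that $X$ *imitates $X'$ at $h$* if, in each round of the next block, the attackers deliver to $E_h$ the pulses that $O_{\pi h}$ would emit after $X'$. Step 1 makes these pulses well defined.

Compare $X$ imitating $X'$ at $h$ with $X'$ imitating $X$ at $h$. In both, $E_h$ receives both versions of the pulses of $O_{\pi h}$, and the same pulses from the remaining groups. Hence

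$(\ast)$ *$G_h$ has the same history in these two continuations.*

These attacks are stealthy. Indeed, by induction over the rounds of the block, a node of $E_h$ has the same next window in both continuations. Each pulse forged in one is a normal in-neighbor's pulse of that round in the other. By alignment, it falls in that window. There are at most $f$ such pulses.

*Step 3: chains.* We claim that for every $m\ge0$ there are runs $X_0,\dots,X_{M+1}$ of $m$ blocks, with $M=(g-1)^{m+1}$, such that:

- all initial frequencies are $1$ in $X_0$ and $1+\delta$ in $X_{M+1}$;
- $X_s$ and $X_{s+1}$ are $\pi_s$-adjacent, where consecutive indices $\pi_s$ differ.

For $m=0$, let $X_s$ give frequency $1+\delta$ to $G_1,\dots,G_s$ and frequency $1$ to the other groups, for $0\le s\le g$. Then $\pi_s=s+1$.

Now take a chain for $m$. For each $1\le s\le M$, order the groups as $h_1,\dots,h_g$ with $h_1=\pi_{s-1}$ and $h_g=\pi_s$. For $1\le r\le g-1$, let $X_s^r$ extend $X_s$ by imitating
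$$X_{s+1}\ \text{ at }h_1,\dots,h_r,\qquad X_{s-1}\ \text{ at }h_{r+1},\dots,h_g.$$
This is allowed because the first list omits $\pi_s$ and the second omits $\pi_{s-1}$.

By Step 1, $X_s^r$ and $X_s^{r+1}$ are $h_{r+1}$-adjacent. At every group other than $G_{\pi_s}$, the run $X_s^{g-1}$ imitates $X_{s+1}$ and the run $X_{s+1}^1$ imitates $X_s$. These two runs are $\pi_s$-adjacent by $(\ast)$.

Extend $X_0$ by imitating $X_1$ at every $h\ne\pi_0$, and $X_{M+1}$ by imitating $X_M$ at every $h\ne\pi_M$. By $(\ast)$, these extensions are $\pi_0$-adjacent to $X_1^1$ and $\pi_M$-adjacent to $X_M^{g-1}$, respectively.

Listing the $X_s^r$ lexicographically between the two ends gives $(g-1)M$ inner runs. Consecutive adjacency indices differ by construction, which proves the claim.

*Step 4: the last block.* Take the chain for $m=b-1$, so that $M=(g-1)^b$. Since $g\ge3$, we can choose $w_s\ne\pi_s$ for $0\le s\le M$ with consecutive $w_s$ distinct. Pick $i_s\in G_{w_s}$.

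Let $\psi_s$ be the value of $\theta_{i_s}(T)$ when $X_s$ imitates $X_{s+1}$ at $w_s$. This value is determined by the first $b$ blocks because $K(T)\le bL$. By $(\ast)$, it is the same when $X_{s+1}$ imitates $X_s$ at $w_s$.

For $1\le s\le M$, extend $X_s$ by imitating $X_{s-1}$ at $w_{s-1}$ and $X_{s+1}$ at $w_s$. In this one execution, $\psi_{s-1}$ and $\psi_s$ are both normal phases at time $T$. Thus $|\psi_s-\psi_{s-1}|\le\Delta^*(T)$.

At the two ends of the chain, frequencies cannot change, and an oscillator makes at most $K(T)$ jumps by time $T$. Hence
$$\psi_0\le T+K(T),\qquad \psi_M\ge(1+\delta)T-K(T).$$
Summing the $M$ differences proves (16). ∎

Broadcast attackers cannot choose their receivers, but the graph can do this for them.

**Lemma 7.** For every $L\ge2$ there is a $(2f+1)$-robust network with $N=25fL$ nodes, all of in-degree $5f$, that has a $(4,L)$-partition for broadcast attackers.

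*Proof.* Take five pipelines, each with $L$ layers of $5f$ nodes. Within a pipeline, each node after the first layer hears the whole preceding layer. Split the last layer of pipeline $h'$ into sets $O_{h'1},\dots,O_{h'5}$ of size $f$. Each node in the first layer $E_h$ of pipeline $h$ hears $O_{1h}\cup\dots\cup O_{5h}$.

Let pipeline 5 be $\mathcal F$, and let the other four be the groups. Each node of $E_1,\dots,E_4$ has exactly $f$ misbehaving in-neighbors, and the other normal nodes have none. The out-neighbors of each node of $O_{5h}$ are exactly $E_h$. All three properties in Definition 6 follow.

It remains to prove robustness. Call a nonempty set *closed* if each of its nodes has at most $2f$ in-neighbors outside it, and hence at least $3f$ inside it. Following edges backwards inside a closed set leads to a first-layer node. The set therefore meets the last layers of at least three pipelines. In each of these, it contains at least $3f$ of the $5f$ nodes in layer $L-1$.

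Any two closed sets have such a pipeline in common, and thus a node in common. This is $(2f+1)$-robustness. ∎

**Theorem 2.** Let $\delta>0$, and consider any round-based protocol achieving resilient synchronization under stealthy $f$-local attacks.

1. On the complete network with $N\ge3f+1$ and directional attackers,
$$K(T)\ge\log_c(\delta T)\qquad\text{whenever }\delta T\ge16.$$
2. On the networks of Lemma 7 with broadcast attackers, for all sufficiently large $T$,
$$K(T)\ge\frac N{25f}\big(\log_3(\delta T)-1\big).$$

*Proof.* Let $\delta T\ge16$. Then $K(T)\ge1$, since otherwise oscillators with frequencies $1$ and $1+\delta$ would violate safety.

Suppose that $K(T)\ge\delta T/4$. The first bound follows from $x/4\ge\log_2x$ for $x\ge16$, and the second holds for large $T$.

Otherwise, apply (16) with $b=\lceil K(T)/L\rceil$ and $\Delta^*(T)\le1/2$. This gives
$$(g-1)^{\lceil K(T)/L\rceil}\ge\delta T.$$
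On the complete network, choose $|\mathcal F|=f$ and split $\mathcal R$ into $g=\lceil(N-f)/f\rceil=c+1$ groups of size at most $f$. Taking $E_h=O_{hh'}=G_h$ gives a $(c+1,1)$-partition and proves the first bound. Lemma 7 gives the second. ∎

We can now state the main result.

**Theorem 3.** Fix $f\ge1$ and $\delta>0$. Consider round-based protocols achieving resilient synchronization under stealthy $f$-local attacks.

1. Let the network be complete with $N\ge3f+1$, let the attackers be directional, and suppose $\Delta_0+6\delta<1/2$. As $T\to\infty$ with the other parameters fixed, the least pulse cost is
$$\frac{\log T}{\log(\lceil N/f\rceil-2)}+O(\log\log T).$$
One protocol attains this for all large $T$.
2. Suppose $\Delta_0+6N\delta<1/2$. Every $(2f+1)$-robust network of known size $N$ admits a protocol with $K(T)\le(2+o(1))N\log_2T$. For $N=25fL$ with $L\ge2$, some such network requires $K(T)\ge(1-o(1))\frac N{25f}\log_3T$, even against broadcast attackers.

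*Proof.* The upper bounds follow from Theorem 1 with Lemmas 2 and 3. The lower bounds are Theorem 2. ∎

**Remark 2.** Lemma 6 uses a single set $\mathcal F$ and no symmetry between programs. It therefore holds even if oscillators know the graph, their own positions, $\mathcal F$, and absolute time. It also holds if each pulse carries an arbitrary unauthenticated packet, since imitation can copy the packet. In particular, the frequency packets of [6] cannot lower the leading constant in Theorem 3(1).

**Remark 3.** Slow convergence is unavoidable at this cost. In the setting of Theorem 3(1), inequality (16) shows that $K(T)\le\log_cT+O(\log\log T)$ forces $\Delta^*(T)\ge(\log T)^{-O(1)}$. The rate in Theorem 1 is thus optimal up to its exponent.

**Remark 4.** The chain also applies to deterministic synchronous approximate agreement among $N\ge3f+1$ nodes. Suppose each node receives the multiset of normal broadcasts and up to $f$ messages forged for it, and outputs must lie in the range of the normal inputs. Use inputs $0$ and $1$, and let $\psi_s$ be the output. The worst-case output spread after $b$ rounds is then at least $c^{-b}$. Iterating the rule of [11] attains this bound, so unlimited memory gives no gain. With identified senders, faster convergence is possible [13].

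## VI. Numerical Examples

We evaluate the bounds on a complete network with directional attackers, taking $N=10$, $\Delta_0=0.49$, $\delta=10^{-4}$ and $T=10^{10}$. Firing in every cycle costs about $10^{10}$ pulses per oscillator.

At this horizon, Algorithm 1 is still in its first epoch. It has used $35(\mu_1-1)$ refinement rounds and at most $\lfloor\log_c(2T+2)\rfloor+1$ stretching rounds.

| $f$ | $c$ | Lower bound | Refinement | Stretching, at most | Total, at most |
|---|---|---|---|---|---|
| 1 | 8 | 7 | 805 | 12 | 817 |
| 3 | 2 | 20 | 665 | 35 | 700 |

The refinement constants are not optimized and dominate at this horizon. Within the stretching step, one more pulse extends the baseline eightfold for $f=1$ and twofold for $f=3$.

## VII. Conclusion

Under the stated initial conditions and with exact timing, heterogeneous PCOs can be securely synchronized with logarithmically many anonymous pulses. Among deterministic round-based protocols, the order $N\log T$ is optimal in the worst case over $(2f+1)$-robust networks for fixed $f$. On complete networks with directional attackers, the leading term is exactly $\log T/\log(\lceil N/f\rceil-2)$.

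The lower bounds do not cover randomized protocols, or protocols in which oscillators relay pulses immediately or fire outside common rounds. The upper bound does not cover jitter or drifting hardware. These cases remain open, as does the need for the $\log\log T$ term.
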